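# Forecast and Verify: Algorithm Configuration Costs What Runtime Prediction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm configuration procedures with runtime guarantees pay separately for every competitive configuration, so choosing among $n$ of them to accuracy $\varepsilon$ takes about $n/\varepsilon^2$ runs. But configurations can be tested on the same instances, and a few runs on an instance may reveal a great deal about the others. We determine what this is worth on every input. Up to logarithmic factors and a term of order $n/\varepsilon$, the time needed to certify a near-optimal configuration is given by the cost of *predicting runtimes on a single instance* from capped runs. In one direction, we give an anytime procedure that turns any performance model into a speedup and stays correct when the model is wrong. In the other, we extract an equally good model from any correct procedure. As a consequence, $n/\varepsilon^2$ can be replaced by $H/\varepsilon^2+n/\varepsilon$, where $H$ is the joint entropy of the runtimes. Learning the model from among $e^D$ candidates adds $\sqrt{nD}/\varepsilon$, and this price is necessary.

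## 1 Introduction

An algorithm configuration procedure receives a parameterized solver and a distribution of problem instances, and looks for a parameter setting with small average runtime. Successful heuristic procedures rely on the fact that different settings behave in related ways. Racing methods compare configurations on common instances (Birattari et al., 2002). SMAC fits a model that predicts runs it has not performed (Hutter et al., 2011), and such models are often accurate (Hutter et al., 2014).

The theory of the problem has developed differently. Structured Procrastination (Kleinberg et al., 2017) finds a configuration within a factor $1+\varepsilon$ of optimal, with a $\delta$ fraction of its runs capped, in time $\tilde O(\mathrm{OPT}\cdot n/(\varepsilon^2\delta))$. This is nearly the best possible in the worst case, so later work has asked which inputs are easier.

The answers given so far look at one configuration at a time. Their bounds depend only on the marginal runtime distributions, and so cannot distinguish $n$ unrelated solvers from $n$ solvers governed by a few hidden features of the instance. They leave open whether a performance model can shorten a *proof* of near-optimality, and by how much.

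### 1.1 Structured Procrastination with Confidence and CapsAndRuns

Kleinberg, Leyton-Brown, Lucier and Graham (2019) introduced Structured Procrastination with Confidence (SPC), an anytime procedure that spends little time on configurations far from optimal. LeapsAndBounds and CapsAndRuns (Weisz et al., 2018, 2019) benefit when a configuration's runtime has low variance. Later procedures handle infinite pools and utility objectives (Weisz et al., 2020; Graham and Leyton-Brown, 2025).

Our starting point is the benchmark against which SPC was measured: a hypothetical procedure that already knows the answer and only has to verify it. That verifier refutes the suboptimal configurations separately. The model behind SPC, however, specifies a whole table of runtimes, indexed by configuration and instance. We ask how long verification takes when the verifier may exploit the table in any way, and how closely a real procedure can approach that time.

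### 1.2 Our Contributions

In this overview, the captime is a constant multiple of $\mathrm{OPT}$ (as it is for fixed $\delta$), time is measured in units of $\mathrm{OPT}$, and logarithmic factors are omitted.

Our main result, Theorem 3.3, characterizes verification time on every input. Suppose that spending time $b$ on an instance lets one predict the runtime differences among the competitive configurations with mean squared error $\Lambda/b$, for every $b$. Then time $\Lambda/\varepsilon^2+n/\varepsilon$ suffices. A gap-dependent form of this expression is also necessary, however a procedure chooses its captimes and shares its instances. The upper bound comes from a single anytime procedure, Forecast and Verify (FV), which takes the prediction method as untrusted advice. Thus every correct procedure is matched by FV with a suitable model.

We then bound $\Lambda$ and show how to learn the model (Theorem 4.1 and Corollary 4.2).

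| Structure of the runtimes | What FV is given | Time |
|---|---|---|
| Arbitrary | Nothing | $n/\varepsilon^2$ |
| Joint entropy $H$ | A model of the joint distribution | $H/\varepsilon^2+n/\varepsilon$ |
| Rank $d$ | The number $d$ | $d/\varepsilon^2+n\sqrt d/\varepsilon$ |
| Pseudo-dimension $d$ | Nothing | $n^{1-1/d}/\varepsilon^2+n/\varepsilon$ |

In general, learning a model from $e^D$ candidates adds $\sqrt{nD}/\varepsilon$. Theorem 4.3 shows that this term is unavoidable. In particular, once correlations are taken into account, search can be polynomially harder than verification.

### 1.3 Other Related Work

The closest work we know is that of Saad et al. (2023), who identify the best of several jointly sampled arms at a cost governed by the variances of their differences. Common random numbers play the same role in simulation (Nelson and Matejcik, 1995). A recent preprint (arXiv:2612.30107) studies the benefit of shared inputs under heavy tails. Example 3.1 shows that no bound in terms of means and covariances can capture our results.

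Learning-theoretic work on configuration bounds the number of training *instances* by a pseudo-dimension (Gupta and Roughgarden, 2017; Balcan et al., 2021). The last row of the table shows that such bounds also reduce the number of *runs* made by a black-box procedure.

Several of our tools are borrowed. The estimator is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008); Schaden and Ullmann (2020) study its optimal linear form. Correcting untrusted predictions with a few true values is the principle of prediction-powered inference (Angelopoulos et al., 2023). The entropy bound uses the chain-rule argument behind pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012). The exponent $1-1/d$ arises as it does for spanning trees of low crossing number (Chazelle and Welzl, 1989). Our lower bounds combine change of measure (Mannor and Tsitsiklis, 2004) with the embedding step of direct-sum arguments in complexity theory.

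## 2 Model

There is a set $N$ of $n\ge2$ configurations and a stream of i.i.d. instances. Configuration $i$ takes time $R(i,j)\ge\kappa_0>0$ on instance $j$. Fix a maximum captime $\theta$ and let $X_i(j)=\min\{R(i,j),\theta\}$. An *input* is the joint distribution $P$ of the vector $X=(X_i)_{i\in N}$. To avoid measure theory we take inputs to be finitely supported; no bound depends on the size of the support.

A *run* of $i$ on $j$ with captime $s\in[\kappa_0,\theta]$ takes time $\min\{X_i(j),s\}$. It reports $X_i(j)$ if $X_i(j)\le s$, and a timeout otherwise. Procedures choose runs adaptively and may return to old instances. Only the time of runs is charged.

Write $\mu_i=\mathbb E X_i$, $\mathrm{OPT}=\mu_{i^*}=\min_i\mu_i$ and $\Delta_i=\mu_i-\mathrm{OPT}$. Let $N_\Delta=\{i:\Delta_i\le\Delta\}$, and let $\mu_A$ be the average of $\mu_i$ over a set $A$. Fix a tolerance $0<\tau<\mathrm{OPT}/2$ and a failure probability $0<\zeta\le1/10$. We use $\log$ for base 2, and $\tilde O$ hides factors polylogarithmic in $n\theta/(\tau\zeta)$.

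**Definition 2.1.** Configuration $i$ is *$\tau$-optimal* if $\Delta_i\le\tau$. A procedure is *sound* if, on every input, it halts and returns a $\tau$-optimal configuration with probability at least $1-\zeta$. The *verification time* $T^*(P)$ is the infimum, over sound procedures, of the expected time on $P$.

The infimum includes procedures designed for $P$, so $T^*(P)$ bounds every sound procedure from below. Our lower bounds concern this capped objective. Appendix B converts our upper bounds into $(\varepsilon,\delta)$-optimality guarantees, with $\theta=\Theta(\mathrm{OPT}/\delta)$ and $\tau=\Theta(\varepsilon\,\mathrm{OPT})$.

We next define the prediction problem. A *probe* for $A\subseteq N$ is a randomized routine that receives one instance, adaptively performs finitely many runs on it, and outputs a forecast $f\in[0,\theta]^A$. It may run any configurations with any captimes. For $v\in\mathbb R^A$, let $\tilde v$ be $v$ minus the average of its coordinates. The probe's *error* is

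$$\frac1{|A|}\sum_{i\in A}\mathbb E(\tilde f_i-\tilde X_i)^2=\frac1{2|A|^2}\sum_{i,k\in A}\mathbb E\big((f_k-f_i)-(X_k-X_i)\big)^2. \tag{1}$$

**Definition 2.2.** Let $e(A,b)$ be the infimum of the errors of probes with expected time at most $b$. The *prediction cost* at scale $\Delta$ is

$$\Lambda(\Delta)=\max_{\emptyset\ne A\subseteq N_\Delta}\ \sup_{b>0}\ b\cdot\big(e(A,b)-10\theta\Delta\big)_+ .$$

Thus time $b$ buys error $\Lambda(\Delta)/b$, down to a floor of order $\theta\Delta$.

## 3 Forecast and Verify

### 3.1 Description of the algorithm

FV is given a *model* $M$, which supplies a probe $M(A,q)$ for each set $A$ and each *effort* $0<q<|A|$. Effort $q$ is meant to cost as much as $q$ average runs. For $q\ge|A|$, we let $M(A,q)$ run all of $A$ with captime $\theta$ and report the results.

FV makes cheap forecasts on many instances and corrects them with better forecasts on half as many. It continues in this way until it reaches true runtimes on a small sample. Only the corrections have to be estimated, and they are small when the model is good.

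FV works in phases $\Delta=\theta,\theta/2,\theta/4,\dots$. In phase $\Delta$, put

$$K=\log\frac\theta\Delta,\qquad \ell=\Big\lceil\log\frac{16n\theta}{\Delta\zeta}\Big\rceil,\qquad u=3\ell,\qquad m=\frac{C\ell^5\theta}{\Delta},\qquad m_k=2^km,$$

where $C$ is a sufficiently large absolute integer constant.

A *trial* on $A$ with parameter $h$ uses a sequence of forecasts. The first, $f^0$, is the true vector $(X_i)_{i\in A}$. For $1\le k\le K$, $f^k$ is the output of $M(A,2^{h-k})$. The last is $f^{K+1}=0$. For each $k=0,\dots,K$, the trial computes $Y^k=\tilde f^k-\tilde f^{k+1}$ on $m_k$ fresh instances. Let $\bar Y_i^k$ and $s_{ik}^2$ be the sample averages of $Y_i^k$ and $(Y_i^k)^2$. The trial returns estimates and widths

$$\hat y_i=\sum_{k=0}^K\bar Y^k_i,\qquad w_i=\sum_{k=0}^K\Big(2s_{ik}\sqrt{\frac u{m_k}}+\frac{7\theta u}{m_k}\Big).$$

Error (1) is an average over configurations, so a trial may leave some widths large. FV therefore replaces the well-estimated configurations by one representative and repeats.

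```
Algorithm 1: Forecast and Verify

S := N
for Δ = θ, θ/2, θ/4, ..., as long as |S| > 1:              // a phase
    A := S
    while |A| > 1:                                         // a round
        perform trials on A with h = 0, 1, 2, ... until
            B := {i in A : w_i ≤ Δ/(16ℓ)} has |B| ≥ 3|A|/4
        choose r in B
        link every other i in B to r, with label ŷ_i − ŷ_r
        A := (A \ B) ∪ {r}
    y_i := sum of labels on the path from i to the last member of A
    S := {i in S : y_i ≤ min_k y_k + Δ/4}
when interrupted or finished, return any member of S
```

**Example 3.1.** Let each instance have $d$ hidden fair bits $z$, and give the $n=2^d-1$ configurations distinct nonzero labels $a_i\in\{0,1\}^d$. Configuration $i$ takes one second if $\langle a_i,z\rangle$ is even and two seconds otherwise. Take $\theta=2$ and $\tau$ small. All configurations tie, but a sound procedure has to establish that its answer is good.

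These runtimes are pairwise independent, so they have the same means and covariances as fully independent ones. In the independent case, a probe with expected time $n/4$ leaves three quarters of the runtimes unknown on average, so its error is $\Omega(1)$. Lemma 3.5 then gives $T^*=\Omega(n/\tau^2)$. No guarantee in terms of marginals or covariances can therefore be better than $n/\tau^2$ here. By Corollary 4.2(b), FV needs only $\tilde O(1/\tau^2+n/\tau)$ seconds, even if it is not told the labels.

### 3.2 Justification of the confidence bounds

The expectations of the $Y^k$ telescope, so $\mathbb E\hat y_i=\mu_i-\mu_A$ for every model. Write $\sigma_{ik}^2=\mathbb E(Y_i^k)^2$, conditioning on the history before the trial. Call an execution *clean* if, in every trial and for all $i$ and $k$,

$$|\hat y_i-(\mu_i-\mu_A)|\le w_i\qquad\text{and}\qquad s_{ik}^2\le2\sigma_{ik}^2+4\theta^2u/m_k. \tag{2}$$

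**Lemma 3.2.** For every model and input, each phase has at most $\ell$ rounds and each round has at most $\ell$ trials. The execution is clean with probability at least $1-\zeta/2$. If (2) has held in all earlier trials, phase $\Delta$ begins with $i^*\in S\subseteq N_\Delta$.

Hence FV is sound if it is stopped after the phases with $\Delta>\tau$. It does not need to know $\tau$ in advance.

### 3.3 Running time analysis

Define

$$V=\sup_{\Delta\ge\tau}\frac{\Lambda(\Delta)}{\Delta^2},\qquad W=\sum_{i\ne i^*}\frac{\mu_i}{\Delta_i+\tau}.$$

The quantity $V$ is quadratic in the inverse accuracy and depends on the joint distribution. The quantity $W$ is linear in it, and is at most $n/\varepsilon$ when $\tau=\varepsilon\,\mathrm{OPT}$.

**Theorem 3.3.** For every input $P$ whose runtimes are at least $2\kappa_0$,

$$\max\Big\{\frac V{50},\ \frac{\mathrm{OPT}\cdot W}{30}\Big\}\ \le\ T^*(P)\ \le\ \tilde O\big(V+\theta W\big).$$

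The upper bound is attained by FV with a suitable model.

The bounds agree up to logarithmic factors whenever $\theta=O(\mathrm{OPT})$. For larger captimes, only the coefficient of $W$ differs. The proof rests on three lemmas.

Call a model *$\lambda$-good on $(A,\Delta)$* if, for all $q<|A|$, the probe $M(A,q)$ has expected time at most $q\mu_A$ and error at most $\lambda/(q\mu_A)+11\theta\Delta$.

**Lemma 3.4.** Consider a round of phase $\Delta$ on a set $A$, with a model that is $\lambda$-good on $(A,\Delta)$. The trials of this round that begin before (2) is violated take expected time

$$O(\ell^6)\cdot\Big(\frac\lambda{\Delta^2}+\frac{\theta|A|\mu_A}\Delta\Big).$$

Halving the effort doubles the error bound, but it also pays for twice as many instances. Every level of a trial therefore has the same bound on its time and on its contribution to the width.

The next lemma is the converse, and is the heart of the theorem.

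**Lemma 3.5.** If a sound procedure has expected time $T$ on $P$, then for all $\Delta\ge\tau$, nonempty $A\subseteq N_\Delta$ and $b>0$,

$$e(A,b)\le10\theta\Delta+\frac{50\,T\Delta^2}b .$$

To build a probe, we hide the real instance among simulated ones and let the procedure treat it as it likes. We repeat this several times. Suppose some runtime difference remains unpredictable. Reweighting $P$ by the unpredictable part changes which answers are correct, so a sound procedure must be able to detect the reweighting. This forces one more repetition to explain a definite share of the remaining variance.

Finally, even a perfect model has to be checked against each configuration.

**Lemma 3.6.** If the runtimes under $P$ are at least $2\kappa_0$, every sound procedure has expected time at least $\frac3{80}\mathrm{OPT}\cdot W$ on $P$.

Appendix A contains all proofs.

## 4 Handling Unknown Correlations

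We now construct models from ordinary prediction methods, and learn them during the search. A *forecaster* $F$ sees the capped runtimes of some configurations on an instance and predicts a value in $[0,\theta]$ for each of the others. Reveal the runtimes of $A$ one at a time in uniformly random order, and have $F$ predict each just before it is revealed. Let $L_F(A)$ be the expected *total* squared error.

**Theorem 4.1.** Let $\mathcal F$ be a family of at most $e^D$ forecasters. Put $n_\Delta=|N_\Delta|$ and $L(\Delta)=\max_{A\subseteq N_\Delta}\min_{F\in\mathcal F}L_F(A)$. Given only $\mathcal F$, FV can train its own model so that the following holds on an event $\mathcal E$ of probability at least $1-\zeta$. For every $\tau$, all survivors are $\tau$-optimal at the time $T_\tau$ when the phases with $\Delta>\tau$ end. Moreover, summing over those phases,

$$\mathbb E[T_\tau\mathbf 1_{\mathcal E}]=\tilde O\Big(\sum_\Delta(\mathrm{OPT}+\Delta)\Big(\frac{L(\Delta)}{\Delta^2}+\frac{\theta\sqrt{n_\Delta(n_\Delta+D)}}\Delta\Big)\Big).$$

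With $L=L(\theta)$, this is at most

$$\tilde O\Big(\mathrm{OPT}\Big(\frac L{\tau^2}+\frac{\theta\,(n+\sqrt{nD})}\tau\Big)\Big). \tag{3}$$

The forecaster that always predicts zero has $L_F(A)\le\theta|A|\mu_A$. Including it in $\mathcal F$ ensures that FV meets the worst-case bound $\tilde O(\mathrm{OPT}\cdot n/(\varepsilon^2\delta))$ and adapts to large gaps. Other forecasters do much better on structured inputs.

**Corollary 4.2.** Write $\eta=\tau/\theta$. For a suitable family $\mathcal F$, bound (3) is $\tilde O(\mathrm{OPT})$ times each of the following.

**(a) Entropy:** $H/\eta^2+n/\eta$. Here $X^\circ$ is $X$ rounded down to multiples of $\sqrt{\theta\tau}$, FV is given any distribution $Q$ over rounded vectors, and $H=\mathbb E\log(1/Q(X^\circ))$. If $Q$ is correct, $H$ is the entropy of $X^\circ$.

**(b) Latent features:** $(d+\rho)/\eta^2+n\sqrt d/\eta$. Here FV is given a function $\phi:\{0,1\}^d\times\{0,1\}^d\to[0,\theta]$, but no features of configurations or instances. The residual is
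$$\rho=\theta^{-2}\min_{a_1,\dots,a_n}\mathbb E\min_z\sum_i(X_i-\phi(a_i,z))^2.$$

**(c) Pseudo-dimension:** $n^{1-1/d}/\eta^2+n/\eta$, if the functions $j\mapsto X_i(j)$ have pseudo-dimension at most $d$, where $d\ge1$. FV is given nothing, not even $d$.

Part (b) covers runtime tables of rank $r$. A maximum-volume basis writes every column as a combination of $r$ columns with coefficients in $[-1,1]$. Rounding the coefficients and the basis runtimes then gives $d=O(r\log n)$ and $\rho\le1$.

Example 3.1 and Lemma 3.6 show that the terms in $L$ and $n$ in (3) are needed. So is the term in $D$.

**Theorem 4.3.** Let $\theta=2$ and $\tau\le p\le1/10$. There is a family of at most $e^D$ inputs, with $D=O\big(n(p/\tau)^2\log^2(n/\tau)\big)$, such that:

1. every member has runtimes in $\{1,2\}$ and entropy $O(\log(n/\tau))$;
2. every procedure that is correct with probability $9/10$ on each member has expected time $\Omega(np/\tau^2)$ on some member.

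Up to logarithmic factors, this lower bound is $\sqrt{nD}/\tau$, throughout the range $n\lesssim D\lesssim n/\tau^2$. For $p=1/10$ and $\tau=1/n$, every member can be verified in time $\tilde O(n^2)$, while every single procedure needs $\Omega(n^3)$ on some member. The dependence of the model on the input in Theorem 3.3 therefore cannot be removed.

## 5 Conclusion

Certifying a configuration is essentially as hard as predicting runtimes on one instance. Performance models can thus shorten optimality proofs without being trusted. For captimes of order $\mathrm{OPT}$, no other technique improves on the best model by more than logarithmic factors.

Several questions remain. The coefficient of $W$ is determined only up to the factor $\theta/\mathrm{OPT}$. Our constants and logarithmic factors are large, and we have not evaluated FV experimentally. The training step in Theorem 4.1 uses little solver time, but it enumerates $\mathcal F$. A practical version would substitute an efficient online learner, whose regret would take the place of $\theta^2D$.

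## References

- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
- M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021.
- M. Birattari, T. Stützle, L. Paquete, K. Varrentrapp. A racing algorithm for configuring metaheuristics. *GECCO*, 2002.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- D. Graham, K. Leyton-Brown. Utilitarian algorithm configuration for infinite parameter spaces. *ICLR*, 2025.
- R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.
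- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- F. Hutter, H. Hoos, K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. *LION*, 2011.
- F. Hutter, L. Xu, H. Hoos, K. Leyton-Brown. Algorithm runtime prediction: methods and evaluation. *Artificial Intelligence*, 2014.
- R. Kleinberg, K. Leyton-Brown, B. Lucier. Efficiency through procrastination. *IJCAI*, 2017.
- R. Kleinberg, K. Leyton-Brown, B. Lucier, D. Graham. Procrastinating with confidence. *NeurIPS*, 2019.
- S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
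- B. Nelson, F. Matejcik. Using common random numbers for indifference-zone selection and multiple comparisons in simulation. *Management Science*, 1995.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- E. M. Saad, G. Blanchard, N. Verzelen. Covariance-adaptive best arm identification. *NeurIPS*, 2023.
- D. Schaden, E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*, 2020.
- G. Weisz, A. György, C. Szepesvári. LeapsAndBounds. *ICML*, 2018.
- G. Weisz, A. György, C. Szepesvári. CapsAndRuns. *ICML*, 2019.
- G. Weisz et al. ImpatientCapsAndRuns. *NeurIPS*, 2020.
- When shared inputs prevent heavy tails from slowing model selection: a minimax separation. arXiv:2612.30107, 2026.

## A Omitted Proofs

We use the following form of the Chernoff bound. Let $Z_1,\dots,Z_t\in[0,c]$ be adapted, with conditional means $z_1,\dots,z_t$. Then each of

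$$\sum_sZ_s\le2\sum_sz_s+cu,\qquad\sum_sz_s\le2\sum_sZ_s+2cu \tag{4}$$

fails with probability at most $e^{-u}$. This follows from Markov's inequality and the convexity bound $\mathbb E[e^{\pm Z_s/c}\mid\text{past}]\le\exp((e^{\pm1}-1)z_s/c)$.

### A.1 Proof of Lemma 3.2

*Termination.* We first show that a trial ends its round whenever

$$\frac1{|A|}\sum_{i\in A}s_{ik}^2\le144\cdot2^k\theta\Delta+\frac{4\theta^2u}{m_k}\qquad\text{for all }k. \tag{5}$$

By Jensen's inequality and $K+1\le\ell$, the average width is then at most

$$\sum_{k=0}^K\Big(24\sqrt{\frac{u\theta\Delta}m}+\frac{11\theta u}{m_k}\Big)\le24\sqrt{\frac3C}\,\frac\Delta\ell+\frac{66\Delta}{C\ell^4}\le\frac\Delta{64\ell}.$$

Markov's inequality gives $|B|\ge3|A|/4$.

When $h=K+\lceil\log n\rceil$, the forecasts $f^0,\dots,f^K$ are all exact. Then $s_{ik}=0$ for $k<K$ and $s_{iK}^2\le\theta^2=2^K\theta\Delta$, so (5) holds surely. A round therefore has at most $\ell$ trials. It leaves at most $\lfloor|A|/4\rfloor+1\le|A|/2$ configurations, so a phase has at most $\log n\le\ell$ rounds.

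*Concentration.* Fix a trial, $i$ and $k$. The samples of $Y_i^k$ are i.i.d. in $[-2\theta,2\theta]$. Apply (4) to their squares and Bernstein's inequality to the samples. Except with probability $4e^{-u}$,

$$s_{ik}^2\le2\sigma_{ik}^2+\frac{4\theta^2u}{m_k},\qquad\sigma_{ik}^2\le2s_{ik}^2+\frac{8\theta^2u}{m_k},$$

$$|\bar Y_i^k-\mathbb EY_i^k|\le\sqrt{\frac{2\sigma_{ik}^2u}{m_k}}+\frac{8\theta u}{3m_k}\le2s_{ik}\sqrt{\frac u{m_k}}+\frac{7\theta u}{m_k}.$$

Summing the last inequality over $k$ gives the first part of (2). Phase $\Delta$ violates (2) with probability at most $4n\ell^3e^{-3\ell}\le4n2^{-\ell}\le\zeta\Delta/(4\theta)$. These probabilities sum to at most $\zeta/2$.

*The invariant.* It holds for $\Delta=\theta$. Under (2), each link label is within $\Delta/(8\ell)$ of the true difference of means. Paths have at most $\ell$ links, so $y_i$ is within $\Delta/8$ of $\mu_i-\mu_r$, where $r$ is the last member of $A$. Hence $i^*$ survives, and every survivor has $\Delta_i\le\Delta/4+2\cdot\Delta/8=\Delta/2$. ∎

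### A.2 Proof of Lemma 3.4

Let $h^*$ be the least integer $h\ge0$ with $2^h\ge\lambda/(\mu_A\theta\Delta)$. In trial $h^*$, the error of $f^k$ is at most $12\cdot2^k\theta\Delta$ for $0\le k\le K$. For $k<K$, write $Y^k=(\tilde f^k-\tilde X)-(\tilde f^{k+1}-\tilde X)$. This gives

$$\frac1{|A|}\sum_i\sigma_{ik}^2\le24(2^k+2^{k+1})\theta\Delta=72\cdot2^k\theta\Delta.$$

The same bound holds for $k=K$, since $\sigma_{iK}^2\le\theta^2$. So (2) implies (5), and no trial beyond $h^*$ begins unless (2) has been violated.

In trial $h$, computing $f^0$ takes expected time $m|A|\mu_A$. For $1\le k\le K$, the forecast $f^k$ is computed $m_{k-1}+m_k\le2^{k+1}m$ times, each in expected time at most $2^{h-k}\mu_A$. The trial thus takes expected time at most $m\mu_A(|A|+2K2^h)$. There are at most $\ell$ trials, and $2^{h^*}\le1+2\lambda/(\mu_A\theta\Delta)$. The total is $O(\ell m)\big(|A|\mu_A+\lambda/(\theta\Delta)\big)$, as claimed. ∎

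### A.3 Proof of Lemma 3.5

Assume $T<\infty$. Let $J\le T/\kappa_0$ be the expected number of instances that the procedure touches under $P$. Norms and conditional expectations of functions of $X$ are taken under $P$.

*Step 1: slices.* Let $S_j$ be the set of vectors in the support of $P$ that are consistent with everything the procedure observes on instance $j$. Fix the procedure's coins and all instances other than $j$. Replacing $X(j)$ by another member of $S_j$ leaves the execution unchanged. So, as $X(j)$ varies, the sets $S_j$ form a partition $\Pi_j$ of the support. Both $\Pi_j$ and the event that $j$ is touched depend only on the coins and the other instances.

A *slice* is the following routine on one real instance. Choose $j$ with probability $\Pr(j\text{ is touched})/J$. Simulate the coins and the other instances, conditioned on $j$ being touched. Execute the procedure with the real instance in position $j$, stopping if the observations become inconsistent with the support.

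Only runs on the real instance take time, so a slice has expected time $T/J$. It reveals the cell containing $X$ in a random partition $\Pi$ that is independent of $X$.

*Step 2: information.* Let $g$ be a function with $\mathbb Eg=0$, and let $t$ satisfy $|tg|\le1/2$. Then $P'=(1+tg)P$ is an input. Given the coins, a transcript occurs exactly when $X(j)\in S_j$ for every $j$. Its likelihood ratio is therefore $\prod_j(1+t\,\mathbb E[g\mid S_j])$.

We have $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Given $\Pi_j$, the variable $\mathbb E[g\mid S_j]$ has mean zero. It vanishes if $j$ is untouched, so $J<\infty$ justifies exchanging sum and expectation. The KL divergence from the transcript law under $P$ to that under $P'$ thus satisfies

$$\mathrm{KL}\le t^2\sum_j\mathbb E\big\|\mathbb E[g\mid\Pi_j]\big\|^2=t^2J\,\mathbb E\big\|\mathbb E[g\mid\Pi]\big\|^2. \tag{6}$$

*Step 3: the unpredictable part.* Fix $i,k\in N_\Delta$ and put $Z=X_k-X_i$. Let $\mathcal P_r$ be the common refinement of the partitions of $r$ independent slices. Define

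$$\xi_r=Z-\mathbb E[Z\mid\mathcal P_r],\qquad v_r=\mathbb E\|\xi_r\|^2,\qquad g(x)=\mathbb E_{\mathcal P_r}\,\xi_r(x).$$

Then $\mathbb Eg=0$, $|g|\le2\theta$ and $\mathbb E[gZ]=v_r$. Let $\Pi$ be the partition of slice $r+1$. Use Jensen's inequality, then the fact that $\mathcal P_{r+1}$ refines $\Pi$, then Pythagoras:

$$\mathbb E\big\|\mathbb E[g\mid\Pi]\big\|^2\le\mathbb E\big\|\mathbb E[\xi_r\mid\Pi]\big\|^2\le\mathbb E\big\|\mathbb E[\xi_r\mid\mathcal P_{r+1}]\big\|^2=v_r-v_{r+1}. \tag{7}$$

*Step 4: soundness forces progress.* Suppose $v_r>20\theta\Delta$. Put $t=5\Delta/v_r$, so that $|tg|\le1/2$. Let $\mu^\pm$ denote the means under $P^\pm=(1\pm tg)P$. For every configuration $a$,

$$(\mu_a^+-\mu_i^+)+(\mu_a^--\mu_k^-)=2\mu_a-\mu_i-\mu_k+tv_r\ge3\Delta>2\tau.$$

So every answer is wrong for $P^+$ or for $P^-$. For one of these two inputs, the set of wrong answers has probability at least $1/2$ under $P$. Under that input itself, the same set has probability at most $1/10$. Pinsker's inequality gives $\mathrm{KL}\ge1/4$. By (6) and (7),

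$$v_r-v_{r+1}\ge v_r^2/\beta,\qquad\text{where }\beta=100J\Delta^2. \tag{8}$$

(If $J=0$, the divergence is zero, so this argument gives $v_0\le20\theta\Delta$ and no slices are needed.)

*Step 5: the probe.* The sequence $v_r$ is nonincreasing. If $v_s>20\theta\Delta$, then (8) holds for all $r\le s$. It gives $v_0\le\beta$, and $1/v_{r+1}\ge1/v_r+1/\beta$ for $r<s$. In all cases, therefore,

$$v_s\le\max\{20\theta\Delta,\ \beta/(s+1)\}.$$

Perform $s=\lfloor bJ/T\rfloor$ slices and forecast $f=\mathbb E[X\mid\mathcal P_s]$. This takes expected time at most $b$, and $\beta/(s+1)\le100T\Delta^2/b$. The probe does not depend on the pair $(i,k)$. The right side of (1) therefore bounds its error by $10\theta\Delta+50T\Delta^2/b$. ∎

### A.4 Proof of Lemma 3.6

Let $i$ be a configuration returned with probability at most $1/2$ under $P$, and let $T_i$ be the expected time spent running it. We modify $X_i$ so that $i$ becomes the only $\tau$-optimal configuration. By soundness, coupled executions on the two inputs must then differ with probability at least $2/5$. Put $G=\Delta_i+2\tau$.

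*Case 1: $G\le3\mu_i/8$.* Let $t=8G/(3\mu_i)\le1$. Mark each instance independently with probability $t\min\{1,X_i/\mu_i\}$, and halve $X_i$ on marked instances. Since $x\min\{1,x/\mu_i\}\ge x-\mu_i/4$, the mean falls by at least $3t\mu_i/8=G$, as required.

The executions agree unless $i$ is run on a marked instance for time at least $X_i/2$. Given the runtime vectors, the marks are independent of the execution under $P$. A union bound shows that this event has probability at most $2tT_i/\mu_i$. Hence $T_i\ge3\mu_i^2/(40G)$.

*Case 2: $G>3\mu_i/8$.* Replace $X_i$ by $\min\{X_i,\mathrm{OPT}/2\}$. The executions agree unless some run of $i$ lasts at least $\mathrm{OPT}/2$, which has probability at most $2T_i/\mathrm{OPT}$. Hence $T_i\ge\mathrm{OPT}/5$.

Both modifications keep runtimes at least $\kappa_0$. Since $G\le2(\Delta_i+\tau)$, both cases give

$$T_i\ge\frac3{80}\,\mathrm{OPT}\cdot\frac{\mu_i}{\Delta_i+\tau}.$$

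This applies to all configurations but at most one. The ratio $\mu_i/(\Delta_i+\tau)$ is largest for $i^*$, so summing proves the lemma. ∎

### A.5 Proof of Theorem 3.3

Lemma 3.5 gives $\Lambda(\Delta)\le50T\Delta^2$ for every sound procedure and every $\Delta\ge\tau$. Together with Lemma 3.6, this proves the lower bound.

For the upper bound, let $M(A,q)$ be a probe with expected time at most $q\mu_A$ and error at most $e(A,q\mu_A)+\theta\tau$ under $P$. This model is $\Lambda(\Delta)$-good on $(A,\Delta)$ whenever $\Delta>\tau$ and $A\subseteq N_\Delta$. Run the phases with $\Delta>\tau$, using the failure parameter $\zeta'=\zeta\tau^2/(n\theta^2)$. By Lemma 3.2, this procedure is sound.

Until (2) is violated, phase $\Delta$ takes place only if $|N_\Delta|\ge2$, and it works on subsets of $N_\Delta$. Each such subset has $|A|\mu_A\le2\sum_{i\in N_\Delta\setminus\{i^*\}}\mu_i$. By Lemma 3.4, the trials begun before any violation take expected time

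$$\tilde O\Big(\sum_\Delta\frac{\Lambda(\Delta)}{\Delta^2}+\theta\sum_{i\ne i^*}\mu_i\sum_{\Delta\ge\max\{\Delta_i,\tau\}}\frac1\Delta\Big)=\tilde O(V+\theta W).$$

A violation has probability at most $\zeta'$. After one, FV computes $\tilde O(\theta^2/\tau^2)$ further forecasts, each in expected time at most $n\theta$. This adds $\tilde O(\theta)$ to the expectation, which is absorbed because $W\ge1$. ∎

### A.6 Proof of Theorem 4.1

*From a forecaster to a model.* Given $F$ and $q<|A|$, choose $k$ uniformly from $\{0,\dots,\lceil q\rceil-1\}$. Run the first $k$ configurations in a random order of $A$. Report their runtimes, and the predictions of $F$ for the rest. The expected time is at most $q\mu_A$.

The next configuration in the order is uniform among those not yet run. So, given $k$, the mean squared error over $A$ is at most the expected loss of $F$ at step $k+1$. Centering only reduces this error. Averaging over $k$ bounds the probe's error by $L_F(A)/q$. The model is therefore $\mu_AL_F(A)$-good. This also holds for randomized forecasters.

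*Training.* We use a standard regret bound (Cesa-Bianchi and Lugosi, 2006, Chapter 3). For squared loss on $[0,\theta]$, the exponentially weighted average of $e^D$ experts, with learning rate $1/(2\theta^2)$, has total loss at most $2\theta^2D$ more than the best expert on every sequence.

At the start of a round, put $a=|A|$ and run all of $A$ on $t=\lceil(\theta/\Delta)\sqrt{1+D/a}\,\rceil$ fresh instances. This takes expected time at most $2\mu_A\theta\sqrt{a(a+D)}/\Delta$. Feed the runtimes to the exponentially weighted average of $\mathcal F$, one instance at a time, each in a fresh random order.

Let $G_s$ be the forecaster that starts from the weights held just before instance $s$ and continues to update them within the instance it is given. Let $G$ use $G_s$ for a uniformly random $s$, drawn afresh on each call.

Let $F$ minimize $L_F(A)$ over $\mathcal F$. Let $Z_s$ and $Z_s'$ be the losses of $G_s$ and $F$ on training instance $s$. They lie in $[0,a\theta^2]$ and have conditional means $L_{G_s}(A)$ and $L_F(A)$. The regret bound gives $\sum_sZ_s\le\sum_sZ_s'+2\theta^2D$. Applying (4) to both sums shows that, except with probability $2e^{-u}$,

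$$L_G(A)\le4L_F(A)+\frac{4\theta^2(D+au)}t\le4L_F(A)+4u\theta\Delta\sqrt{a(a+D)}. \tag{9}$$

The round uses the model built from $G$.

*Total time.* Let $\mathcal E$ be the event that (2) and (9) always hold. Lemma 3.2 still applies, because the model is fixed during each trial. The failure probabilities of (9) sum to less than $\zeta/2$, so $\Pr(\mathcal E)\ge1-\zeta$.

Before any violation, every round has $A\subseteq N_\Delta$, so $a\le n_\Delta$ and $\mu_A\le\mathrm{OPT}+\Delta$. Apply Lemma 3.4 with $\lambda=\mu_AL_G(A)$, add the training time, and sum over rounds and phases. This gives the first bound. Bound (3) follows from $(\mathrm{OPT}+\Delta)/\Delta\le2\,\mathrm{OPT}/\tau$. ∎

### A.7 Proof of Corollary 4.2

**(a)** Use one forecaster. It predicts the most likely rounded value under $Q$, given the rounded values seen so far. A wrong prediction means that the true value had conditional probability at most $1/2$. By the chain rule, at most $\log(1/Q(X^\circ))$ predictions are wrong, on any subset and in any order. A wrong prediction costs at most $\theta^2$ and a right one at most $\theta\tau$. So $L\le\theta^2H+n\theta\tau$ and $D=0$.

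**(b)** For each assignment $(a_1,\dots,a_n)$, take the exponentially weighted average of the $2^d$ experts $i\mapsto\phi(a_i,z)$. The regret bound gives $L\le\theta^2(\rho+2d)$, and $D\le nd$.

**(c)** Let $r_{\max}=\lceil\log n\rceil$. A forecaster is specified by partitions of $N$ at levels $r=0,\dots,r_{\max}$, with a single cell at level $0$. To predict $X_i$, it finds the largest $r$ such that the level-$r$ cell of $i$ contains an observed configuration, and copies the runtime of the first such configuration. If nothing has been observed, it predicts zero. This family has $D=O(n\log^2n)$ and does not depend on $d$.

Haussler (1995) proved that a $[0,1]$-valued class of pseudo-dimension $d$ has $L_1$ packing number at most $e(d+1)(2e/\alpha)^d$ at scale $\alpha\le1$, under every distribution. So there is a level-$r$ partition into $c_r\le e(d+1)(2e\,2^r)^d$ cells, within each of which

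$$\mathbb E(X_i-X_k)^2\le\theta\,\mathbb E|X_i-X_k|\le2\theta^22^{-r}.$$

Fix a subset and an order. A configuration predicted at level $r<r_{\max}$ is the first of its level-$(r+1)$ cell. The number of such configurations is at most

$$\min\{n,c_{r+1}\}\le n^{1-1/d}c_{r+1}^{1/d}=O(n^{1-1/d}2^r).$$

Each such level contributes $O(\theta^2n^{1-1/d})$ to the expected loss. The first configuration and level $r_{\max}$ together contribute at most $3\theta^2$. Hence $L=O(\theta^2n^{1-1/d}\log n)$. ∎

### A.8 Proof of Theorem 4.3

*The family.* Let $k=\lceil C'p\ln(2n)/\tau^2\rceil$ for a large constant $C'$. A $k\times n$ table with entries in $\{1,2\}$ defines an input whose instances are uniformly random rows. Its entropy is at most $\log k=O(\log(n/\tau))$.

Under the law $\nu_0$, the entries are independent and equal $1$ with probability $p$. Under $\nu_i$, the probability in column $i$ is $p+3\tau$ instead. Call a table *typical for $i$* if the fraction of ones in every column is within $\tau/2$ of its expectation under $\nu_i$. Chernoff and union bounds show that this has $\nu_i$-probability at least $9/10$. In such a table, $i$ is the only $\tau$-optimal configuration.

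The family consists of the tables typical for some $i$. Each column has at most $5pk$ ones, so there are at most $(k+1)^{5pkn}$ members. This gives the stated $D$.

*The lower bound.* Suppose a procedure is correct with probability $9/10$ and has expected time at most $T$ on every member. Stop it at time $10T$. Under $\nu_i$, it still returns $i$ with probability at least $0.9\cdot0.8=0.72$.

Reveal to the procedure the row index of each instance. A run shorter than one time unit reveals nothing, and any other run reveals one entry. So if $q_i$ is the expected number of distinct entries of column $i$ read under $\nu_0$, then $\sum_iq_i\le10T$. The KL divergence from the transcript law under $\nu_0$ to that under $\nu_i$ is

$$q_i\,\mathrm{kl}(p,p+3\tau)\le\frac{9\tau^2q_i}{(p+3\tau)(1-p-3\tau)}\le\frac{15\tau^2q_i}p.$$

Apply Pinsker's inequality and average over $i$ to get

$$0.72\le\frac1n+\sqrt{\frac{75\tau^2T}{np}}.$$

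Since $n\ge2$, it follows that $T=\Omega(np/\tau^2)$. ∎

## B Deriving an $(\varepsilon,\delta)$ Guarantee

In the terminology of Kleinberg et al. (2017, 2019), configuration $i$ is $(\varepsilon,\delta)$-optimal if some captime $\theta$ satisfies

$$\mathbb E\min\{R(i,j),\theta\}\le(1+\varepsilon)\min_k\mathbb ER(k,j)\qquad\text{and}\qquad\Pr(R(i,j)>\theta)\le\delta.$$

Let $\varepsilon\le1/2$, and write $\mathrm{OPT}_\theta$ for the optimum at captime $\theta$.

Try $\theta=\kappa_0,2\kappa_0,4\kappa_0,\dots$ in turn. At the $r$th value, run each configuration with captime $\theta$ on $t_r=\lceil24\delta^{-1}\ln(2nr^2/\zeta)\rceil$ fresh instances. Abandon a configuration once its total time exceeds $t_r\delta\theta/4$. Stop at the first $\theta$ for which some configuration is not abandoned. This cannot happen at $\theta=\kappa_0$.

By Chernoff and union bounds, the following holds throughout with probability at least $1-\zeta$: every configuration with capped mean above $\delta\theta/2$ is abandoned, and none with capped mean at most $\delta\theta/8$ is. The final captime then satisfies

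$$\delta\theta/16<\mathrm{OPT}_{\theta/2}\le\mathrm{OPT}_\theta\le\delta\theta/2.$$

The search takes time $O(n\theta\log(nr/\zeta))$, where $r=1+\log(\theta/\kappa_0)$.

Now run FV at this captime and put $\tau=\varepsilon\delta\theta/16$. A $\tau$-optimal configuration has capped mean at most $(1+\varepsilon)\mathrm{OPT}_\theta\le\delta\theta$. By Markov's inequality, it exceeds $\theta$ with probability at most $\delta$, so it is $(\varepsilon,\delta)$-optimal. The total failure probability is at most $2\zeta$, and Corollary 4.2 applies with $\eta=\varepsilon\delta/16$. Since $\theta$ does not depend on $\varepsilon$, the procedure remains anytime in $\varepsilon$.
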